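# Sharp Network Dependence of the Decentralized Frank-Wolfe Algorithm with Positive Semidefinite Gossip Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized Frank-Wolfe (DeFW) algorithm solves smooth non-convex problems at the centralized rate, up to a factor that depends on the network. Its original analysis bounds this factor using the inverse square of the spectral gap $\delta$. This paper determines the factor, up to absolute constants, for symmetric positive semidefinite gossip matrices $W$. It is $\kappa(W)$, the largest sum of autocovariances of a $\pm1$ function along the stationary random walk. With step size $t^{-\alpha}$, $0<\alpha\le 1/2$, the best Frank-Wolfe gap of the average iterate over rounds $(T/2,T]$ is $O(\kappa(W)T^{-\alpha})$. On every such network with $\kappa(W)\ge3$, a three-dimensional problem attains this order. One always has $\kappa(W)\le1/\delta$, and $\kappa(W)$ can stay bounded on $N$ agents while $1/\delta$ grows like $N^{2/3}$. Positive semidefiniteness cannot be dropped: on a complete bipartite graph, Metropolis-Hastings weights lose a factor of order $N^2$ against their lazy version.

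## 1 Introduction

Let $\mathcal C\subset\mathbb R^d$ be compact and convex. Each of $N$ agents holds a smooth, possibly non-convex function $f_i$, and together they seek a stationary point of

$$\min_{\theta\in\mathcal C}\ F(\theta):=\frac1N\sum_{i=1}^N f_i(\theta).\tag{1}$$

The DeFW algorithm [2] uses one gossip round and one linear optimization (LO) per agent at each iteration. Lafond, Wai and Moulines [1] view it as a Frank-Wolfe (FW) method with an inexact LO step. They obtain an FW gap of $O(1/\sqrt T)$, the rate of the centralized method [3]. The network enters their bound only through the constant in the LO error. We ask which property of the network determines that constant.

Previous work uses the spectral gap $\delta$. The analysis in [2] bounds first the disagreement of the variables and then that of the gradient estimates, paying $1/\delta$ each time. For unconstrained stochastic gradient tracking, [4] improves such factors and isolates the role of negative eigenvalues, and [5] studies whether the resulting spectral factors are necessary. The spectral gap is known to be an incomplete description of decentralized SGD [6]. Methods with accelerated gossip [7] use $\delta^{-1/2}$ rounds per step. We know of no matching upper and lower bounds for DeFW on a given network.

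**Contributions.** For symmetric positive semidefinite weights, we bound the LO error of DeFW at every iteration through a single parameter $\kappa(W)\le1/\delta$. Neither $N$ nor $\delta$ appears otherwise, even as a burn-in time. We prove a matching lower bound for DeFW on each such network with $\kappa(W)\ge3$. We also show by an explicit example that the inverse squared gap does occur when negative eigenvalues are allowed.

**Notations.** For an array $v=(v^1,\dots,v^N)$ of Euclidean vectors, put
$$\|v\|_1=\tfrac1N\textstyle\sum_i\|v^i\|,\qquad \|v\|_\infty=\max_i\|v^i\|,\qquad (u,v)=\tfrac1N\sum_i\langle u^i,v^i\rangle,\qquad \|v\|_2^2=(v,v).$$
Matrices of size $N\times N$ act on the agent index, and a single vector is identified with a constant array. We write $J=\mathbf 1\mathbf 1^\top/N$ and $\mathcal E(v)=(v,(I-W)v)$. The letter $K$ denotes absolute constants, which may change from line to line.

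## 2 Main Results

**Preliminaries.** Start from $\theta_1^i\in\mathcal C$ and $y_0=p_0=0$. With step sizes $\gamma_t\in(0,1]$, DeFW performs

$$x_t=W\theta_t,\qquad p_t^i=\nabla f_i(x_t^i),\qquad y_t=W(y_{t-1}+p_t-p_{t-1}),\tag{2a}$$

$$a_t^i\in\arg\min_{a\in\mathcal C}\langle y_t^i,a\rangle,\qquad \theta_{t+1}^i=x_t^i+\gamma_t(a_t^i-x_t^i).\tag{2b}$$

Let $\bar\theta_t$ be the common mean of $\theta_t$ and $x_t$. Stationarity is measured by the FW gap

$$g(\theta):=\max_{a\in\mathcal C}\langle\nabla F(\theta),\theta-a\rangle .$$

We make two assumptions.

**H1.** The set $\mathcal C$ has diameter $D$, and each $\nabla f_i$ is $L$-Lipschitz on $\mathcal C$. We put $\Delta=\max_{\mathcal C}F-\min_{\mathcal C}F$ and $\zeta=\max_i\max_{\mathcal C}\|\nabla f_i-\nabla F\|$.

**H2.** We have $N\ge2$, and $W$ is symmetric and doubly stochastic with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$. We put $\delta=1-\lambda_2$.

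If $W_0$ is a symmetric gossip matrix on a connected graph, its lazy version $(I+W_0)/2$ satisfies H2. Set $P_k=W^k-J$ and $Z=\sum_{k\ge0}P_k$, the pseudoinverse of $I-W$. Our parameter is

$$\kappa=\kappa(W):=\max_{u\in\{\pm1\}^N}(u,Zu)=\sup_{v\in\mathbb R^N\setminus\{0\},\ Jv=0}\frac{\|v\|_1^2}{\mathcal E(v)}.\tag{3}$$

The two expressions agree because $(u,Zu)=\sup_v(u,v)^2/\mathcal E(v)$. For the stationary walk $(X_k)$ with transition matrix $W$, we have $(u,Zu)=\sum_{k\ge0}\mathrm{Cov}(u(X_0),u(X_k))$. Since $I-J\preceq Z\preceq I/\delta$, we have $1/2\le\kappa\le1/\delta$.

**Theorem 1.** *Assume H1 and H2.*

*(i) For non-increasing step sizes and all $t\ge1$,*

$$L\|x_t-\bar\theta_t\|_1+\|y_t-\nabla F(\bar\theta_t)\|_1\le K\kappa\Big(LD\,\gamma_{\lceil t/2\rceil}+\frac{LD+\zeta}{t}\Big).\tag{4}$$

*(ii) If $\gamma_t=\eta t^{-\alpha}$ with $\eta\in(0,1]$ and $\alpha\in(0,1)$, then for all $T\ge2$,*

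$$\min_{T/2<t\le T}g(\bar\theta_t)\le\frac{2\Delta}{T\gamma_T}+K\kappa\Big(LD^2\gamma_T+\frac{LD^2+\zeta D}{T}\Big).\tag{5}$$

*The same bound holds for $N^{-1}\sum_ig(x_t^i)$ in place of $g(\bar\theta_t)$. If instead $F$ is convex and $\gamma_t=2/(t+1)$, then $F(\bar\theta_t)-\min_{\mathcal C}F\le K\kappa(LD^2+\zeta D)/t$ for $t\ge2$.*

*(iii) Fix any $W$ satisfying H2 with $\kappa>2$, and let $\gamma_t=t^{-\alpha}$ with $\alpha\in(0,1)$. There are functions $f_i$ on $\mathcal C=[-1,1]^3$, with $L=1$ and $\|\nabla f_i\|\le1$, and a common starting point, such that every LO step has a unique solution and*

$$\liminf_{t\to\infty}\ g(\bar\theta_t)/\gamma_t\ \ge\ (\kappa-2)/K.\tag{6}$$

Parts (i) and (ii) are proved in Section 3 and Appendix A, and part (iii) in Appendix B.

Take $\gamma_t=t^{-\alpha}$ with $\alpha\le1/2$, and suppose $\kappa\ge3$. By (5) and (6), the worst case of
$$\limsup_{T\to\infty}\ T^{\alpha}\min_{T/2<t\le T}g(\bar\theta_t)$$
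over problems with $L=1$, $D\le4$ and $\|\nabla f_i\|\le1$ lies between $\kappa/K$ and $K\kappa$. When $\kappa<3$, the network costs at most a constant factor in (5). If $\kappa$ is known, the choice $\alpha=1/2$, $\eta=(2\kappa)^{-1/2}$ improves the upper bound to $O(\sqrt{\kappa/T}+\kappa/T)$.

We will use the $\pi/2$ theorem of Rietz and Nesterov [8, 9]. For $A\succeq0$ and vectors with $\|u^i\|\le1$, it states that $\sum_{i,j}A_{ij}\langle u^i,u^j\rangle\le\frac\pi2\max_{s\in\{\pm1\}^N}s^\top As$. Hence every vector-valued array satisfies

$$(u,Zu)\le\tfrac\pi2\,\kappa\,\|u\|_\infty^2.\tag{7}$$

We now evaluate $\kappa$ in a few cases.

### 2.1 Transitive networks and repeated gossip

Suppose $W$ is invariant under a transitive group of permutations. Let $u^i$ list the $i$th entries of an orthonormal basis of the $\lambda_2$-eigenspace. By symmetry, $\|u^i\|$ does not depend on $i$. Then (7) gives $\kappa\ge2/(\pi\delta)$. On rings, tori and hypercubes with lazy uniform weights, the sharp factor is therefore of order $1/\delta$.

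Using $\ell$ gossip rounds per iteration replaces $W$ by $W^\ell$. For $\lambda\in[0,1)$, the quantity $(1-\lambda^\ell)^{-1}$ lies between $\frac1{\ell(1-\lambda)}$ and $1+\frac1{\ell(1-\lambda)}$. Thus, for every $W$ satisfying H2,
$$\kappa(W)/\ell\le\kappa(W^\ell)\le1+\kappa(W)/\ell.$$
Of order $\kappa(W)$ rounds are necessary and sufficient to make the network factor a constant.

### 2.2 Networks with a slow periphery

Attach a path of $n\le N/2$ agents to a bounded-degree expander on $N-n$ agents, and use lazy Metropolis-Hastings weights. Constants in this subsection depend on the degree and the expansion.

A test function that grows linearly along the path shows that $1/\delta\gtrsim n^2$. Now let $v$ have mean zero, and let $c$ be its mean over the expander. The Poincaré inequality on the expander gives $\sum_{i\in\text{expander}}(v^i-c)^2\lesssim N\mathcal E(v)$. Cauchy-Schwarz along the path then gives $(v^i-c)^2\lesssim nN\mathcal E(v)$ for each path agent. Since $\|v\|_1\le2\|v-c\|_1$, formula (3) yields
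$$\kappa\lesssim1+n^3/N.$$
For $n=\lfloor N^{1/3}\rfloor$, the network factor in (5) is bounded, although $1/\delta\gtrsim N^{2/3}$.

## 3 Proof of Theorem 1 (i) and (ii)

The gradient estimates are driven by increments of the local variables, which are themselves filtered by the network. To avoid paying for the network twice, we measure increments by $\sum_k k^{-2}\|\cdot_t-\cdot_{t-k}\|_2^2$. This is a discrete half-derivative in time, an idea from parabolic equations [10]. It is stable under Lipschitz maps, and each of the two filters costs only $\sqrt\kappa$.

**Mixing estimates.** Define
$$\beta_k=\sup_{\|u\|_\infty\le1}(u,P_ku),\qquad b_k=\sqrt{\beta_k},\qquad\tau=\sum_{k\ge0}\beta_k,$$
where the supremum is over arrays of any dimension. Up to constants, the $\beta_k$ are the strong mixing coefficients [11] of the walk. They are non-increasing and at most $1$, so $\beta_m\le\tau/m$. The following is proved in Appendix A.

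**Lemma 1.** *Under H2, $\tau\le K\kappa$.*

For $\|u\|_\infty\le1$, any array $v$, and integers $j\ge0$, $k\ge1$, we have

$$\|P_ju\|_1\le\beta_j,\qquad\|P_ju\|_2\le b_j,\qquad\|(P_j-P_{j+k})u\|_2\le\frac{2k}{j+k}\,b_j,\tag{8}$$

$$\|(P_k-P_{k+1})u\|_1\le\frac2k\,\beta_{\lfloor k/2\rfloor},\qquad\|(P_k-P_{k+1})v\|_1\le\frac2k\,b_k\|v\|_2.\tag{9}$$

Indeed, if $0\preceq A\preceq cP_j$, then Cauchy-Schwarz gives $\|Au\|_1=\max_{\|w\|_\infty\le1}(w,Au)\le c\beta_j$. This proves the first bounds in (8) and (9), the latter because $(1-\lambda)\lambda^{\lceil k/2\rceil}\le2/k$ on $[0,1]$. The other two bounds in (8) follow from $P_j^2\preceq P_j$ and $\lambda^{j/2}(1-\lambda^k)\le2k/(j+k)$. The second bound in (9) follows from the last bound in (8) by duality.

Put $h_k=\sum_{j\ge1}b_j/(j+k)$. Hilbert's inequality [12, Theorem 315] gives

$$\sum_{k\ge1}h_k^2\le\pi^2\sum_{j\ge1}b_j^2\le\pi^2\tau.\tag{10}$$

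**Disagreement of the variables.** Fix $t\ge4$, and set
$$m=\lfloor t/4\rfloor,\qquad t_0=t-2m,\qquad\omega=D(\gamma_{t_0}+1/m).$$
Let $e_n=x_n-\bar\theta_n$ and $v_n=a_n-x_n$, so that $\|e_n\|_\infty,\|v_n\|_\infty\le D$. Since $x_{n+1}=W(x_n+\gamma_nv_n)$, for $n\ge t_0$ we have
$$e_n=P_{n-t_0}e_{t_0}+\sum_{j=1}^{n-t_0}\gamma_{n-j}P_jv_{n-j}.$$
By (8),

$$\|e_t\|_1\le D\beta_{2m}+D\gamma_{t_0}\tau\le\omega\tau.\tag{11}$$

For $1\le k\le m$, the same representation gives
$$e_t-e_{t-k}=(P_{2m}-P_{2m-k})e_{t_0}+\sum_{j=1}^k\gamma_{t-j}P_jv_{t-j}+\sum_{j=1}^{2m-k}\gamma_{t-k-j}(P_{j+k}-P_j)v_{t-k-j}.$$
Monotonicity of $b_j$ gives $b_m\le2h_k$, and clearly $\sum_{j=1}^kb_j\le2kh_k$. By (8), the three terms therefore have $\|\cdot\|_2$-norm at most $2kh_kD/m$, $2kh_kD\gamma_{t_0}$ and $2kh_kD\gamma_{t_0}$. Hence

$$\|e_t-e_{t-k}\|_2\le4\omega kh_k.\tag{12}$$

**Disagreement of the gradient estimates.** Unrolling (2a) gives $Jy_t=Jp_t$ and

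$$y_t-Jy_t=\sum_{k=1}^tP_k(p_{t-k+1}-p_{t-k}).\tag{13}$$

Since $p_0=0$, the terms with $k>m$ sum to

$$P_{m+1}p_{t-m}+\sum_{k=m+1}^{t-1}(P_{k+1}-P_k)p_{t-k}.\tag{14}$$

Each $P_k$ annihilates constant arrays, and $\|p_n-\nabla F(\bar\theta_n)\|_\infty\le LD+\zeta$. By (8) and (9), the expression (14) has $\|\cdot\|_1$-norm at most $5(LD+\zeta)\tau/m$.

For the terms with $k\le m$, split $p_n=q_n+r_n$, where $q_n^i=\nabla f_i(\bar\theta_n)$. For $n\ge t_0$ we have $\|q_{n+1}-q_n\|_\infty\le L\omega$. So $q$ contributes at most $L\omega\tau$, by (8).

Put $d_k=r_t-r_{t-k}$. Summation by parts shows that $r$ contributes

$$P_md_m+\sum_{k=1}^{m-1}(P_k-P_{k+1})d_k.\tag{15}$$

Since $\|d_m\|_\infty\le2LD$, the first term has $\|\cdot\|_1$-norm at most $2L\omega\tau$.

Each $d_k^i$ is a combination of four gradients of $f_i$. Pairing those taken at equal times gives
$$\|d_k^i\|\le L\|e_t^i\|+L\|e_{t-k}^i\|.$$
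Pairing the two local points and the two average points gives
$$\|d_k^i\|\le L\|x_t^i-x_{t-k}^i\|+L\|\bar\theta_t-\bar\theta_{t-k}\|.$$
As $\|\bar\theta_t-\bar\theta_{t-k}\|\le k\omega$, these two bounds imply
$$\|d_k^i\|\le L\|e_t^i-e_{t-k}^i\|+2L\min\{k\omega,\|e_t^i\|\}.$$

For $a\ge0$ we have $\sum_{k\ge1}\min\{\omega,a/k\}^2\le\int_0^\infty\min\{\omega,a/s\}^2ds=2\omega a$. Together with (10), (11) and (12), this yields
$$\Big(\sum_{k=1}^m\frac{\|d_k\|_2^2}{k^2}\Big)^{1/2}\le4\pi L\omega\sqrt\tau+2L\sqrt{2\omega\|e_t\|_1}\le16L\omega\sqrt\tau.$$
By (9) and Cauchy-Schwarz, the sum in (15) has $\|\cdot\|_1$-norm at most
$$2\sum_{k=1}^{m-1}b_k\frac{\|d_k\|_2}{k}\le32L\omega\tau.$$

Finally, $\|Jy_t-\nabla F(\bar\theta_t)\|_1\le L\|e_t\|_1\le L\omega\tau$. Since $t_0\ge t/2$ and $m\ge t/8$, Lemma 1 gives (4) for $t\ge4$. For $t\le3$, formula (14) with $m=0$ bounds the left side of (4) by $K(LD+\zeta)$. This proves (i).

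**Descent.** Let $\epsilon_t=\|y_t-\nabla F(\bar\theta_t)\|_1$. For every $a\in\mathcal C$, optimality of $a_t^i$ gives
$$\langle\nabla F(\bar\theta_t),a_t^i-a\rangle\le D\|y_t^i-\nabla F(\bar\theta_t)\|.$$
Averaging over $i$ and using smoothness, as in [1], we get

$$F(\bar\theta_{t+1})\le F(\bar\theta_t)-\gamma_tg(\bar\theta_t)+\gamma_tD\epsilon_t+\tfrac12\gamma_t^2LD^2.\tag{16}$$

Sum over $T/2<t\le T$ and divide by $\sum_t\gamma_t\ge T\gamma_T/2$. In this range $\gamma_{\lceil t/2\rceil}\le4\gamma_T$, so (4) gives (5).

For the local variables,
$$g(x_t^i)\le g(\bar\theta_t)+\langle\nabla F(\bar\theta_t),e_t^i\rangle+LD\|e_t^i\|.$$
The middle term averages to zero over $i$, and (4) controls the last.

In the convex case, let $H_t=F(\bar\theta_t)-\min_{\mathcal C}F$, so that $H_t\le g(\bar\theta_t)$. Then (4) and (16) give
$$t(t+1)H_{t+1}\le(t-1)tH_t+K\kappa(LD^2+\zeta D).$$
Summing over $t$ completes the proof of (ii). ∎

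## 4 An Example with Negative Eigenvalues

The experiments in [1] use Metropolis-Hastings weights, which need not be positive semidefinite. The following example shows what this can cost.

Take a connected $k$-regular bipartite graph with $k\ge2$ and adjacency matrix $A$. The Metropolis-Hastings matrix is $W=(I+A)/(k+1)$. Let $u_i=\pm1$ indicate the side of agent $i$. Then $Wu=-\lambda u$, where $\lambda=(k-1)/(k+1)$.

**Proposition 1.** *Let $\gamma_t=t^{-\alpha}$ with $\alpha\in(0,1)$, and let $\mathcal C$ be the unit $\ell_1$ ball of $\mathbb R^2$. For a horizon $T$, define*
$$f_i(\theta)=\tfrac12[\theta]_1^2+u_i[\theta]_1-\epsilon[\theta]_2,\qquad\epsilon=(k-1)^2\gamma_T/4.$$
*If $T$ is large enough, DeFW started at $0$ satisfies $g(\bar\theta_t)=\epsilon$ for all $t\le T$.*

*Proof.* Define sequences by $\mu_1=0$, $\nu_1=\lambda$ and
$$\mu_{t+1}=\lambda\big((1-\gamma_t)\mu_t+\gamma_t\big),\qquad\nu_{t+1}=\lambda(\nu_t+\mu_{t+1}+\mu_t).$$
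All $\nu_t$ are positive. Since $\gamma_t\to0$ and $\gamma_{t+1}/\gamma_t\to1$, we have $\mu_t/\gamma_t\to\lambda/(1-\lambda)$ and
$$\nu_t/\gamma_t\to2\lambda^2/(1-\lambda)^2=(k-1)^2/2.$$
So for large $T$, we have $\nu_t>\epsilon$ for every $t\le T$. Induction in (2) then gives
$$x_t^i=\big((-1)^{t+1}\mu_tu_i,\,0\big),\qquad y_t^i=\big((-1)^t\nu_tu_i,\,-\epsilon\big),\qquad a_t^i=\big((-1)^{t+1}u_i,\,0\big).$$
The two sides have equal size, so $\bar\theta_t=0$. Finally, $g(0)=\epsilon$. ∎

On the complete bipartite graph, $k=N/2$, so the gap is of order $N^2\gamma_T$. This is the inverse square of the absolute spectral gap $2/(k+1)$, times $\gamma_T$. The lazy matrix $(I+W)/2$ has $\kappa\le3$. For $\alpha\le1/2$, (5) then bounds the best gap on the same problem by $K\gamma_T$.

**Conclusions.** Under H2, the worst-case network factor of DeFW is the $\ell_1$ Poincaré constant (3), up to absolute constants. The lower bound concerns DeFW itself, and we make no claim about other decentralized methods. The upper bounds concern the average iterate and the average over agents. Sharp bounds for the worst single agent, and for directed or time-varying networks, remain open.

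## A Proof of Lemma 1

Let $V$ be any mean-zero array. Choose $u$ with $\|u\|_\infty\le1$ and $(u,V)=\|V\|_1$. Cauchy-Schwarz and (7) give

$$\|V\|_1^2\le(u,Zu)\,\mathcal E(V)\le\tfrac\pi2\kappa\,\mathcal E(V).\tag{17}$$

Put $S=\sum_{j\ge0}2^j\beta_{2^{j+1}}$, which is finite since $\beta_k\le\lambda_2^k$ for $k\ge1$. We have $\sum_{j\ge0}2^j\beta_{2^j}\le1+2S$, and monotonicity gives $\tau\le2+2S$. It remains to bound $S$.

For $k=2^j$, choose $u_j$ attaining $\beta_{2k}$, and set $v_j=P_ku_j$. The supremum is attained because dimension $N$ suffices. Using $(1-\lambda)\lambda^k\le1/k$, we get
$$\|v_j\|_2^2=\beta_{2k},\qquad\|v_j\|_\infty\le2,\qquad\mathcal E(v_j)=(u_j,(I-W)W^{2k}u_j)\le\beta_k/k.$$

Stack these arrays as $V^i=(2^jv_j^i)_{j\ge0}$. The $N$ vectors $V^i$ are square-summable and span a finite-dimensional space, so (17) applies. Moreover,
$$\mathcal E(V)=\sum_j4^j\mathcal E(v_j)\le1+2S.$$

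For each agent $i$, splitting the sum at $2^j=\|V^i\|/2$ gives
$$\sum_j2^j\|v_j^i\|^2\le\sum_j\min\{4\cdot2^j,\ 2^{-j}\|V^i\|^2\}\le8\|V^i\|.$$
Averaging over $i$ yields $S\le8\|V\|_1$. By (17), $S^2\le32\pi\kappa(1+2S)$. Since $\kappa\ge1/2$, we conclude that $S\le K\kappa$. ∎

## B Proof of Theorem 1 (iii)

We prescribe a trajectory on which the agents disagree, and then hide a slope near their average. A small perturbation forces DeFW to follow the trajectory. As in the centralized counterexamples of [13], no adversarial tie-breaking is used. The steering gradients are very small, and we do not claim that the example survives rounding errors.

**A sign pattern.** Let $Q=W(Z+J)=Z-I+2J$. This matrix satisfies $Q\succeq J$, so $Q_{ii}>0$. Let $u\in\{\pm1\}^N$ maximize $(u,Qu)$, with its overall sign chosen so that its mean satisfies $\bar u\le0$.

Flipping one entry cannot increase the quadratic form, so $u_i(Qu)_i\ge Q_{ii}>0$. Thus $w=(Z+J)u$ satisfies
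$$\operatorname{sign}(Ww)_i=u_i\quad\text{for all }i.$$

Set $\xi=WZu$. Since $Q\succeq Z-I$, we have $(u,\xi)=(u,Qu)-\bar u^2\ge\kappa-2$. Also $\xi$ has mean zero. With $\mathcal I=\{i:\xi_i>0\}$, it follows that

$$\frac1N\sum_{i\in\mathcal I}\xi_i\ge\frac{\kappa-2}{2}.\tag{18}$$

Put $M=\max\{4,\max_i\xi_i\}$.

**The trajectory.** Write $\theta=(r,s,z)$, and start every agent at $(1-\gamma_2,-1,0)$. We prescribe atoms $a_t^i=(\rho_t,\sigma_t,u_i)$, with signs $\rho_t,\sigma_t$ chosen below. The first two coordinates are then common to all agents, so $x_t^i=(r_t,s_t,z_t^i)$.

*First coordinate.* Take $\rho_1=1$ and $\rho_t=-1$ for $t\ge2$. Since $\gamma_1=1$, we have $r_2=1$. Afterwards $r_t$ decreases strictly to $-1$, and $r_3<r_1<r_2$. So the points $r_t$ are distinct and isolated.

*Third coordinate.* We have $z_{t+1}=W((1-\gamma_t)z_t+\gamma_tu)$, so $z_t$ has mean $\bar u$ for $t\ge2$. The array $\hat z_t=(z_t-\bar u)/\gamma_t$ obeys
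$$\hat z_{t+1}=\frac{\gamma_t}{\gamma_{t+1}}P_1\big((1-\gamma_t)\hat z_t+u\big),\qquad t\ge2.$$
The scalar factors tend to $1$, and $P_1$ has spectral norm below $1$. Hence $\hat z_t\to\sum_{k\ge1}P_ku=\xi$. Choose $t_1\ge2$ such that, for all $t\ge t_1$,

$$z_t^i\ge\bar u+\xi_i\gamma_t/2\quad(i\in\mathcal I),\qquad(2M-1)\gamma_t\le2M\gamma_{t+1}.\tag{19}$$

*Second coordinate.* Take $\sigma_t=-1$ for $t<t_1$, so that $s_t=-1$ for $t\le t_1$. For $t\ge t_1$, take $\sigma_t=1$ if $s_t<M\gamma_t$, and $\sigma_t=-1$ otherwise.

An upward step gives $s_{t+1}\le(M+1)\gamma_t$, and a downward step gives $s_{t+1}\le s_t-\gamma_t$. By (19) and induction, $s_t\le2M\gamma_t$ for all $t$.

Some downward step occurs after $t_1$, since otherwise $s_t\to1$. Each such step leaves $s_{t+1}\ge(M-2)\gamma_t\ge M\gamma_t/2$, and upward steps increase $s_t$. Therefore $s_t\ge M\gamma_t/2$ for all large $t$.

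**The hidden slope.** Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[-1/4,\infty)$. Define
$$\psi_i(\theta)=\tfrac12\,\chi(s)\Big(\bar u+\frac{\xi_i}{4M}s-z\Big)_+^2\quad(i\in\mathcal I),\qquad\psi_i=0\quad(i\notin\mathcal I).$$
On the cube, $\nabla\psi_i$ is bounded and Lipschitz with absolute constants.

We have $\nabla\psi_i(x_t^i)=0$ for every $t$. For $t\le t_1$ this holds because $s_t=-1$. For later $t$ it follows from (19) and $s_t\le2M\gamma_t$.

The average iterate is $\bar\theta_t=(r_t,s_t,\bar u)$. For large $t$, (18) gives

$$\frac1N\sum_i\partial_z\psi_i(\bar\theta_t)=-\frac{s_t}{4M}\cdot\frac1N\sum_{i\in\mathcal I}\xi_i\le-\frac{\kappa-2}{16}\gamma_t.\tag{20}$$

**Enforcing the trajectory.** Let $o_t^i=(\rho_t,\sigma_t,w_i)$, and let $(\eta_t)$ be a positive summable sequence. Define
$$y_t=-\eta_tWo_t,\qquad p_t=p_{t-1}-\eta_to_t-y_{t-1},\qquad y_0=p_0=0.$$
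These arrays satisfy the recursion for $y_t$ in (2a). No coordinate of $y_t^i$ vanishes, and the unique minimizer of $\langle y_t^i,\cdot\rangle$ on the cube is the prescribed atom.

The sequence $p_t$ has a limit $p_\infty$. For a constant $B$ depending only on $w$,
$$\|p_t-p_\infty\|_\infty\le B\sum_{k\ge t}\eta_k,\qquad\|p_\infty\|_\infty\le B\sum_{k\ge1}\eta_k.$$

Choose smooth functions $\chi_t$ with disjoint compact supports and $\chi_t=1$ near $r_t$. Set
$$\varphi_i(\theta)=\Big\langle p_\infty^i+\sum_{t\ge1}\chi_t(r)\,(p_t^i-p_\infty^i),\ \theta\Big\rangle.$$
Take $\eta_k=o(\gamma_k)$ with $\sum_k\eta_k\sum_{t\le k}\|\chi_t\|_{C^2}$ sufficiently small. Then the series converges in $C^2$ on the cube, and $\|\varphi_i\|_{C^2}\le1$. Moreover, $\nabla\varphi_i=p_t^i$ on the plane $r=r_t$.

Let $f_i=\psi_i+\varphi_i$. Then $\nabla f_i(x_t^i)=p_t^i$, so by induction DeFW follows the prescribed trajectory, with unique LO solutions.

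At $\bar\theta_t$, the average of the $\nabla\varphi_i$ is $Jp_t=Jy_t=o(\gamma_t)$. Test the gap with the point $(r_t,s_t,1)$. Since $1-\bar u\ge1$, (20) gives
$$g(\bar\theta_t)\ge\Big(\frac{\kappa-2}{16}-o(1)\Big)\gamma_t.$$

Dividing all $f_i$ by an absolute constant ensures $L=1$ and $\|\nabla f_i\|\le1$, and leaves the trajectory unchanged. This proves (6). ∎
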